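\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\btheta}{\bm\theta}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bzeta}{\bm\zeta}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
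\newcommand{\Dn}{\mathfrak{D}_n}
\newcommand{\PDS}{\mathrm{PDS}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Robust Estimation for Normal Linear Models with Structured Covariance Matrices when Data are Missing at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider normal linear models with a structured covariance matrix, such as linear mixed effects models, in which responses are missing at random by an unknown mechanism and a fraction $\epsilon$ of the subjects is replaced by outliers.
We construct an estimator that uses neither the mechanism nor $\epsilon$.
For uncontaminated data and square integrable designs, it equals the maximum likelihood estimator with probability tending to one, whenever the latter is $\sqrt n$-consistent.
We give an explicit lower bound for its asymptotic breakdown point.
No regression equivariant estimator exceeds this bound when, for instance, subjects drop out and the last occasion has its own mean.
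We then determine the cost of ignoring the mechanism.
Measure error by the total variation distance between laws of the observed data, and take the worst case over parameters and mechanisms.
For small $\epsilon$, the minimax bias in the $k$-variate location-scatter model is of order $\epsilon$ if the mechanism is known, of order $\epsilon\min\{k,\log(1/\epsilon)\}$ if it is an unknown dropout mechanism, and of order $\sqrt\epsilon$ if it is only known to be missing at random and $k\geq3$.
The constants are universal, and the last two upper bounds hold for every covariance structure and design.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Linear models with a structured covariance matrix are the standard tool for repeated measurements, with the linear mixed effects model of Laird and Ware~\cite{lairdware} as the main example.
In practice many of the planned measurements are never taken, and often for reasons related to earlier outcomes: patients who respond badly leave the trial.
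Much of the popularity of these models rests on a theorem of Rubin~\cite{rubin}.
If the data are missing at random (MAR), meaning that the probability of a pattern of missing values depends only on the values that are observed, then likelihood inference may ignore the mechanism.

The normal likelihood offers no protection against outliers.
For complete data, S-estimators with a high breakdown point have been studied by Copt and Victoria-Feser~\cite{copt} and Lopuha\"a \emph{et al}~\cite{lgr}.
Extending the MM-estimators of Yohai~\cite{yohai}, Lopuha\"a~\cite{lopuhaa} combines a high breakdown point with high efficiency for general covariance structures.
That theory concerns balanced models, in which every subject is observed on all occasions.

Robust estimators for incomplete data have been proposed by Little and Smith~\cite{littlesmith}, Cheng and Victoria-Feser~\cite{cheng}, Danilov \emph{et al}~\cite{danilov}, and Ghosh \emph{et al}~\cite{ghosh}.
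The consistency results that we know for such methods require data missing completely at random, so that the pattern is independent of the responses.
The Student likelihood of Little~\cite{little} is covered by Rubin's theorem, but only when the Student model is correct.
Sued and Yohai~\cite{sued} allow MAR for a single response with fully observed covariates.
The minimax theory of Ma \emph{et al}~\cite{ma} and Verchand \emph{et al}~\cite{verchand} for means and covariances concerns neighborhoods of data missing completely at random.
Zou \emph{et al}~\cite{zou} treat sieve maximum likelihood under general MAR mechanisms, and bound its bias when the mechanism, as opposed to the response, is contaminated.

This leaves two questions.
Can a high breakdown point and high efficiency be combined under an arbitrary unknown MAR mechanism?
And does Rubin's theorem have a robust counterpart, so that nothing is lost by ignoring the mechanism when outliers are present?
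For normal errors we show that the first answer is yes and the second is no.
We construct an estimator whose error bounds need no smoothness or monotonicity of the mechanism and no complete cases.
It has an explicit breakdown bound, which is optimal in common dropout models, and at uncontaminated data it is asymptotically identical to a $\sqrt n$-consistent maximum likelihood estimator.
For the second question, measure error by the total variation distance between laws of the observed data.
In the $k$-variate location-scatter model with a small fraction $\epsilon$ of outliers, the smallest attainable worst-case bias has the following order.
\begin{center}
\begin{tabular}{ll}
\hline
Knowledge of the mechanism & Minimax bias\\
\hline
completely known & $\epsilon$\\
known to be MAR dropout, or sequential in time & $\epsilon\min\{k,\log(1/\epsilon)\}$\\
only known to be MAR, $k\geq3$ & $\sqrt\epsilon$\\
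\hline
\end{tabular}
\end{center}
The first line is classical.
We prove matching upper and lower bounds for the other two.
The last lower bound already arises in a mixed effects model with three measurements and a small residual variance.

Several ingredients are borrowed.
The estimator is of minimum distance type, as in Yatracos~\cite{yatracos} and Donoho and Liu~\cite{donoholiu}.
One of its test statistics is a relative of the one behind the $\rho$-estimators of Baraud \emph{et al}~\cite{bbs}.
That an unknown factor of the density cancels from such statistics was used by Baraud and Birg\'e~\cite{bb} for random designs and by Rohatgi \emph{et al}~\cite{rohatgi} in imitation learning.
Clipping a likelihood ratio goes back to Huber~\cite{huber}, and controlling total variation by a predictable process to Kabanov \emph{et al}~\cite{kls}.
Accepting the maximum likelihood estimator subject to a robust constraint is in the spirit of Maronna and Yohai~\cite{maronnayohai}.
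Our results are statistical.
We do not give an efficient algorithm, we have not optimized constants or powers of $\log n$, and we do not treat elliptical errors with an unknown density.

Section~\ref{sec:model} describes the model and Section~\ref{sec:def} the estimator.
Its error bounds are in Section~\ref{sec:bias} and its breakdown point in Section~\ref{sec:bdp}.
Section~\ref{sec:minimax} contains the lower bounds and Section~\ref{sec:normal} deals with efficiency.
The proofs are collected in the supplemental material at the end.

\section{Incomplete linear models with structured covariances}
\label{sec:model}
The complete data are independent copies of $(\by,\bX)$, where
\begin{equation}
\label{def:model}
\by=\bX\bbeta+\bu,\qquad \bu\sim N(\mathbf 0,\bV),
\end{equation}
$\by\in\R^k$, and the design $\bX\in\R^{k\times q}$ is independent of $\bu$ and has an arbitrary unknown distribution $G$.
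The covariance matrix belongs to a known set $\mathcal V=\{\bV(\btheta):\btheta\in\bm\Theta\}$, which may be any non-empty subset of the class $\PDS(k)$ of positive definite symmetric matrices.
We write $\bxi=(\bbeta,\bV)\in\Xi=\R^q\times\mathcal V$.

For $r\subset[k]=\{1,\ldots,k\}$, let $\by_r$, $\bX_r$ and $\bV_r$ be the corresponding coordinates, rows and principal submatrix.
One observes $\bo=(R,\by_R,\bX)$, where the random set $R$ satisfies the following condition.
\begin{itemize}
\item[(M1)]
$P(R=r\mid\by,\bX)=g_r(\by_r,\bX)$, for measurable functions $g_r\geq0$ with $\sum_{r\subset[k]}g_r(\by_r,\bX)=1$ for all $(\by,\bX)$.
\end{itemize}
We call $g=(g_r)$ a MAR mechanism.
The empty pattern is allowed.
A stronger condition describes decisions that are taken in the order of time.
\begin{itemize}
\item[(M2)]
With $I_j=1\{j\in R\}$, the conditional distribution of $I_j$ given $(\by,\bX,I_1,\ldots,I_{j-1})$ depends only on $\bX$ and $(I_i,I_iy_i)_{i<j}$, for $j=1,\ldots,k$.
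\end{itemize}
Such a mechanism is called sequential.
It satisfies (M1).

\begin{example}
\label{ex:dropout}
In the linear mixed effects model, $\bV(\btheta)=\sigma_0^2\bI_k+\sum_j\sigma_j^2\bZ_j\bZ_j^T$, for known matrices $\bZ_j$.
A dropout mechanism produces patterns $R=\{1,\ldots,j\}$ only.
It is described by the probabilities $\pi_j=\pi_j(y_1,\ldots,y_{j-1},\bX)$ of still being present at occasion $j$, where $1=\pi_0\geq\pi_1\geq\cdots\geq\pi_{k+1}=0$.
Then $g_{\{1,\ldots,j\}}=\pi_j-\pi_{j+1}$, and (M2) holds.
\end{example}

\begin{example}
\label{ex:locscat}
The location-scatter model has $\bX=\bI_k$ and $\mathcal V=\PDS(k)$.
It already shows why the score equations of MM-estimators cannot simply be applied to the observed coordinates.
Let $k=2$, $\bbeta=\mathbf 0$, $\bV=\bI_2$, and let $y_2$ be observed if and only if $y_1>0$.
Give each subject the weight $u(\|\by_R\|)$, where $u\geq0$ is bounded, continuous, non-increasing and not constant.
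At the true parameter, the score for $\beta_1$ has expectation
\[
\E\left[y_1\,1\{y_1>0\}\big(u(\|\by\|)-u(|y_1|)\big)\right]<0,
\]
although there are no outliers.
\end{example}

Let $f_{\bxi}(\bo)$ be the density of $N(\bX_R\bbeta,\bV_R)$ at $\by_R$, with $f_{\bxi}=1$ if $R=\emptyset$.
By (M1), the distribution of $\bo$ is
\begin{equation}
\label{eq:factor}
\dd P_{\bxi,g}=f_{\bxi}\,\dd\nu_g,\qquad \dd\nu_g=g_r(\by_r,\bX)\,\dd\by_r\,\dd G(\bX)\quad\text{on }\{R=r\}.
\end{equation}
So all $f_{\bxi}$ are probability densities with respect to one unknown measure.
Expectation under $P_{\bxi,g}$ is denoted by $\E_{\bxi}$.

Without further conditions $\bxi$ need not be identifiable.
We therefore measure error by
\[
d_g(\bxi,\bzeta)=\TV(P_{\bxi,g},P_{\bzeta,g})=\frac12\int|f_{\bxi}-f_{\bzeta}|\,\dd\nu_g.
\]
To relate this to the parameters, define for $\bxi=(\bbeta,\bV)$ and $\bzeta=(\bb,\bW)$,
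\[
\delta_{\bX}(\bxi,\bzeta)=\|\bW^{-1/2}\bX(\bbeta-\bb)\|+\|\bW^{-1/2}\bV\bW^{-1/2}-\bI_k\|_F,
\]
where $\|\cdot\|_F$ is the Frobenius norm, and $\delta(\bxi,\bzeta)=\E\min\{1,\delta_{\bX}(\bxi,\bzeta)\}$.
At the true parameter $\bxi^*$, let $\kappa$ be the infimum of $d_g(\bxi,\bxi^*)/\delta(\bxi,\bxi^*)$ over all $\bxi\in\Xi$ with $\delta(\bxi,\bxi^*)>0$.
For complete data $\kappa$ is bounded below by a universal constant $c>0$, see Arbas \emph{et al}~\cite{arbas}.
Hence $\kappa\geq c\pi$ whenever $g_{[k]}\geq\pi$.
Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line.

\section{Definitions}
\label{sec:def}
A candidate $\bxi$ will be confronted with every competitor $\bzeta$ by means of bounded test functions, whose expectation under $P_{\bxi,g}$ is at most zero whatever the mechanism is.
We use three types.
For $0<a<1$, let
\begin{equation}
\label{def:Psi1}
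\Psi_1(\bo;\bxi,\bzeta,a)=\frac{af_{\bzeta}(\bo)}{af_{\bzeta}(\bo)+(1-a)f_{\bxi}(\bo)}-a.
\end{equation}
This is the posterior probability of $\bzeta$ minus its prior probability.

The second type magnifies small likelihood ratios.
Let $\psi(x)=\max\{-1,\min\{1,x\}\}$, and let $K\geq2$ be the universal constant of Lemma~\ref{lem:normal} in the supplemental material.
For $0<\eta\leq1/4$, put $b(\bX)=\min\{1,K\delta_{\bX}(\bxi,\bzeta)\log(1/\eta)\}$ and, with $0/0=0$,
\begin{equation}
\label{def:Psi2}
\Psi_2(\bo;\bxi,\bzeta,\eta)=\frac12\,\psi\left(\frac{f_{\bzeta}(\bo)-f_{\bxi}(\bo)}{b(\bX)\big(f_{\bzeta}(\bo)+f_{\bxi}(\bo)\big)}\right)-2\eta.
\end{equation}

The third type is meant for sequential mechanisms.
Let $m_j(\bxi)$ and $\sigma_j(\bxi)$ be the conditional mean and standard deviation of $y_j$ in model~\eqref{def:model}, given $\bX$ and the coordinates in $R\cap[j-1]$.
With $\mathrm{sign}(0)=1$, define
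\[
\omega_j=\mathrm{sign}\big(m_j(\bxi)-m_j(\bzeta)\big),\qquad
\omega_j'=\omega_j\,\mathrm{sign}\big(\sigma_j(\bxi)-\sigma_j(\bzeta)\big),
\]
and
\[
\begin{split}
e_j&=I_j\,\omega_j\Big(1\{y_j\leq m_j(\bxi)+\omega_j'\sigma_j(\bxi)\}-\Phi(\omega_j')\Big),\\
\alpha_j&=I_j\min\left\{1,\frac{|m_j(\bxi)-m_j(\bzeta)|+|\sigma_j(\bxi)-\sigma_j(\bzeta)|}{\sigma_j(\bzeta)}\right\},
\end{split}
\]
where $\Phi$ is the standard normal distribution function.
Thus $\alpha_j$ measures how much the two predictions of $y_j$ differ, and $e_j$ records which one the outcome favors.
For $0<\eta\leq1/4$, put
\[
S_j=\eta^2+\sum_{i\leq j}\alpha_i^2,\qquad
w_j=\frac{\alpha_j}{\sqrt{S_j}}\,1\{S_{j-1}\leq1\},\qquad
\Lambda=\min\{k,2\log(1/\eta)\},
\]
and
\begin{equation}
\label{def:Psi3}
\Psi_3(\bo;\bxi,\bzeta,\eta)=\frac12\,\psi\bigg(\frac1\Lambda\sum_{j=1}^kw_je_j\bigg)-2\eta.
\end{equation}
None of these functions involves $g$ or $G$.
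Each takes its values in a subinterval of $[-1,1]$ of length one.

\begin{proposition}
\label{prop:tests}
Let $g$ satisfy (M1), and let $\bxi,\bzeta\in\Xi$, $0<a<1$ and $0<\eta\leq1/4$.
\begin{itemize}
\item[(i)]
$\E_{\bxi}(\Psi_1+\Psi_1^2)\leq0$.
For $a=1/2$, also $\E_{\bzeta}\Psi_1^2\leq\E_{\bzeta}\Psi_1$ and $d_g(\bxi,\bzeta)^2\leq2\E_{\bzeta}\Psi_1$.
\item[(ii)]
$\E_{\bxi}\Psi_2\leq-3\eta/2$ and $d_g(\bxi,\bzeta)^2\leq2K\log(1/\eta)\,\delta(\bxi,\bzeta)\,(\E_{\bzeta}\Psi_2+3\eta)$.
\item[(iii)]
If $g$ satisfies (M2), then $\E_{\bxi}\Psi_3\leq-3\eta/2$ and $d_g(\bxi,\bzeta)\leq C\Lambda\,(\E_{\bzeta}\Psi_3+3\eta)$.
\end{itemize}
\end{proposition}

For $n\geq2$, let $\gamma_n=(\log n)^3/n$ and $\eta_n=\sqrt{\gamma_n}$.
Given observations $\bo_1,\ldots,\bo_n$, the estimator is defined as follows.
\begin{itemize}
\item[STAGE 1:]
For $\bxi\in\Xi$, let $\mathcal T_n(\bxi)$ consist of the functions $\Psi_1(\cdot;\bxi,\bzeta,a)$ and $\Psi_2(\cdot;\bxi,\bzeta,\eta)$, with $\bzeta\in\Xi$, $0<a<1$ and $\eta_n\leq\eta\leq1/4$.
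In the \emph{sequential version}, also include the functions $\Psi_3(\cdot;\bxi,\bzeta,\eta)$.
Define
\[
\Upsilon_n(\bxi)=\sup_{\Psi\in\mathcal T_n(\bxi)}\frac1n\sum_{i=1}^n\Psi(\bo_i).
\]
\item[STAGE 2:]
Let $\Dn=\{\bxi\in\Xi:\Upsilon_n(\bxi)\leq\inf_{\Xi}\Upsilon_n+\gamma_n\}$.
\item[STAGE 3:]
Let $\widetilde{\bxi}_n$ be a classical estimator, such as the maximizer of $\prod_if_{\bxi}(\bo_i)$.
If it exists and belongs to $\Dn$, put $\bxi_n=\widetilde{\bxi}_n$.
Otherwise, let $\bxi_n$ be any element of $\Dn$.
\end{itemize}
One can read $\Upsilon_n(\bxi)$ as a lower estimate of the fraction of observations that must be changed before $\bxi$, together with some mechanism, explains the data.
Taking $\bzeta=\bxi$ in~\eqref{def:Psi1} shows that $0\leq\Upsilon_n\leq1$.
Hence $\Dn$ is never empty and the estimator exists for every sample.
The robustness results below hold for all elements of $\Dn$ simultaneously, so they do not depend on the choices in STAGE~3.
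We use the following sampling condition.
\begin{itemize}
\item[(P)]
The uncontaminated observations are independent with distribution $P=P_{\bxi^*,g}$, where $\bxi^*\in\Xi$ and $g$ satisfies (M1).
If the sequential version is used, then $g$ satisfies (M2).
\end{itemize}

\section{Consistency and maximum bias}
\label{sec:bias}
We allow an adversary to inspect the sample and to replace observations by arbitrary triples $(R,\by_R,\bX)$.
This covers outlying responses, leverage points, and a fraction of subjects whose values are missing not at random.

\begin{theorem}
\label{th:upper}
Suppose that (P) holds and that $n\geq n_0$, where $n_0$ only depends on $k$ and $q$.
With probability at least $1-n^{-2}$, the following holds for all $0\leq\epsilon\leq1/8$, all replacements of at most $\epsilon n$ observations, and all $\bxi$ in the set $\Dn$ of the corrupted sample.
With $\bar\epsilon=\epsilon+\eta_n$,
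\begin{itemize}
\item[(i)] $d_g(\bxi,\bxi^*)^2\leq8(\epsilon+\gamma_n)$;
\item[(ii)] $d_g(\bxi,\bxi^*)^2\leq C\,\bar\epsilon\log(1/\bar\epsilon)\,\delta(\bxi,\bxi^*)$.
\end{itemize}
For the sequential version, in addition
\begin{itemize}
\item[(iii)] $d_g(\bxi,\bxi^*)\leq C\,\bar\epsilon\min\{k,\log(1/\bar\epsilon)\}$.
\end{itemize}
\end{theorem}
Neither $n_0$ nor $C$ depends on the mechanism, the design distribution, the covariance structure or the true parameter.
For $\epsilon=0$, part~(i) gives consistency in $d_g$, uniformly over all MAR mechanisms, at the rate $n^{-1/2}$ up to logarithms.
If $\kappa>0$, the same rate holds for $\delta(\bxi_n,\bxi^*)$, and part~(ii) gives
\begin{equation}
\label{eq:kappa}
d_g(\bxi_n,\bxi^*)\leq C\kappa^{-1}\,\bar\epsilon\log(1/\bar\epsilon).
\end{equation}
So at a fixed model with $\kappa>0$ the bias is almost linear in $\epsilon$.
Part~(iii) shows that for sequential mechanisms this remains true however little information the mechanism leaves.

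Once~\eqref{eq:factor} has been noticed, a bound like~(i) can also be obtained for the $\rho$-estimators in~\cite{bbs,bb}.
The small prior probabilities in~\eqref{def:Psi1} are there for the breakdown point, and the functions $\Psi_2$ and $\Psi_3$ for parts~(ii) and~(iii).

\section{Global robustness: the breakdown point}
\label{sec:bdp}
Write $|\bxi|=\|\bbeta\|+\|\bV\|+\|\bV^{-1}\|$.
Following Donoho and Huber~\cite{donohohuber}, the breakdown point $\epsilon_n^*$ of an estimator at a given sample is the smallest fraction of observations whose replacement can make $|\bxi_n|$ arbitrarily large.
As in~\cite{lopuhaa}, this includes both explosion and implosion of the covariance estimator.

With incomplete data, only some subjects can reveal that a parameter has gone astray.
Let $\mathcal V_\infty$ be the set of limits of $\bV_m/\|\bV_m\|$ for $\bV_m\in\mathcal V$ with $\|\bV_m\|\to\infty$, and let $\mathcal V_0$ be the set of singular matrices in the closure of $\mathcal V$.
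Define
\[
\tau_1=\inf_{\bb\neq\mathbf 0}P(\bX_R\bb\neq\mathbf 0),\quad
\tau_2=\inf_{\bW\in\mathcal V_\infty}P(\bW_R\neq\mathbf 0),\quad
\tau_3=\inf_{\bW\in\mathcal V_0}P(\bW_R\text{ is singular}),
\]
and $\tau=\min\{\tau_1,\tau_2,\tau_3\}$.
The empty pattern belongs to none of these events, and an infimum over an empty set is one.

\begin{theorem}
\label{th:bdp}
Suppose that (P) holds.
\begin{itemize}
\item[(i)]
For every $\epsilon<\tau/2$ there is a finite constant $M$ such that, with probability one, for all sufficiently large $n$ and all replacements of at most $\epsilon n$ observations, $\Dn\subset\{\bxi:|\bxi|\leq M\}$.
In particular, $\liminf_n\epsilon_n^*\geq\tau/2$, with probability one.
\item[(ii)]
Consider any estimator that is regression equivariant, so that adding $\bX_R\bb$ to every $\by_R$ adds $\bb$ to the estimate of $\bbeta$.
Then $\limsup_n\epsilon_n^*\leq\tau_1/2$, with probability one.
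\end{itemize}
\end{theorem}
Part~(ii) is the usual equivariance argument, compare Mili and Coakley~\cite{mili}.
The set $\Dn$ is itself regression equivariant, and the two bounds agree when $\tau=\tau_1$.
Both $\tau_2$ and $\tau_3$ are at least $P(R=[k])$.
Hence $\tau=\tau_1$ under dropout, as soon as there is a $\bb\neq\mathbf 0$ for which $\bX\bb$ always vanishes in its first $k-1$ coordinates.

In the location-scatter model with dropout, the asymptotic breakdown point is therefore at least half the proportion of completers, and no regression equivariant estimator does better.
Without missing values this is $1/2$, the limit of the maximal value for MM-estimators in~\cite{lopuhaa}.
A covariance structure can make complete cases unnecessary.
In the random intercept model with $k\geq2$ one has $\tau_2=P(R\neq\emptyset)$ and $\tau_3=P(|R|\geq2)$.
We do not claim optimality when $\tau<\tau_1$.

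\section{Local robustness: the minimax bias}
\label{sec:minimax}
We now show that parts~(i) and~(iii) of Theorem~\ref{th:upper} have the right order in $\epsilon$.
In this section $\bX=\bI_k$.
An $\epsilon$-contamination of a distribution $P$ is a mixture $(1-\epsilon)P+\epsilon Q$, with $Q$ arbitrary.

\subsection{The general case}
Let $k=3$, let $\bJ$ be the $3\times3$ matrix with all entries $1/3$, and for $0<s\leq1/2$, let
\[
\bV_s=\frac1{1+s}(\bI_3-\bJ)+\frac s{1-s^2}\,\bJ.
\]
This is a covariance matrix of Example~\ref{ex:dropout}, with $\bZ_1=\bI_3-\bJ$ and residual variance $\sigma_0^2=s/(1-s^2)$.
Let $g$ be the planned design that observes one of the three pairs of coordinates, each with probability $1/3$, independently of $\by$.

\begin{theorem}
\label{th:lowerMAR}
Let $0<t\leq s\leq1/4$ and $220st\leq\epsilon<1$.
Let $\bxi=(\mathbf 0,\bV_s)$ and $\bxi'=(\mathbf 0,\bV_{s+t})$.
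There is a mechanism $g'$ satisfying (M1), such that $P_{\bxi,g}$ and $P_{\bxi',g'}$ have a common $\epsilon$-contamination, and
\[
d_g(\bzeta,\bxi)+d_{g'}(\bzeta,\bxi')\geq t/7-\epsilon,\qquad\text{for all }\bzeta\in\R^3\times\PDS(3).
\]
\end{theorem}
For $s=t=\sqrt{\epsilon/220}$ the lower bound is of order $\sqrt\epsilon$.
It also applies to an ordinary parameter, because the variances of $y_1-y_2$ under $\bxi$ and $\bxi'$ differ by more than $t$.
A statistician who knows $g$ can estimate this variance with bias $O(\epsilon)$, from the third of the subjects with $R=\{1,2\}$.
One who only assumes MAR cannot guarantee a bias of smaller order than $\sqrt\epsilon$.
For $s\geq\sqrt\epsilon$, the choice $t=\epsilon/(220s)$ gives a bias of order at least $\epsilon/s$ for this variance, so the loss grows gradually as the residual variance decreases.

The mechanism $g'$ comes from the identity
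\begin{equation}
\label{eq:square}
\sum_{i<j}\Big(\tfrac12y_i^2+\tfrac12y_j^2+2y_iy_j\Big)=(y_1+y_2+y_3)^2.
\end{equation}
It tilts the distribution of each pair by an amount of order $t$.
By~\eqref{eq:square} the three tilts add up to a non-positive quantity of order $st$, which is made up by a few complete cases.
Robins and Gill~\cite{robinsgill} found MAR mechanisms that cannot be carried out by inspecting one coordinate after another.
The results of this section show that the distinction between (M1) and (M2) changes the order of the attainable bias.

\subsection{Sequential mechanisms}
\begin{theorem}
\label{th:lowerdrop}
Let $0<\epsilon\leq1/64$ and $m=\min\{k,\lfloor\log_8(1/\epsilon)\rfloor-1\}$.
Let $\bxi=(\mathbf 0,\bI_k)$.
There are $\bxi'=(\mathbf 0,\bV')$, with $\bV'$ diagonal, and dropout mechanisms $g$ and $g'$, such that $P_{\bxi,g}$ and $P_{\bxi',g'}$ have a common $\epsilon$-contamination, and
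\[
d_g(\bzeta,\bxi)+d_{g'}(\bzeta,\bxi')\geq m\epsilon/70,\qquad\text{for all }\bzeta\in\R^k\times\PDS(k).
\]
\end{theorem}
In the construction, $g'$ starts with a surplus of subjects of mass $\epsilon$.
At each occasion this surplus hides a change of variance, and $g'$ then carries the whole surplus over to the next occasion.
The same contamination is thus used $m$ times.

For a class $\mathcal G$ of mechanisms in the location-scatter model, define the minimax bias $\mathcal B_k(\epsilon,\mathcal G)$ as the infimum of all $b$ for which there are estimators $\bzeta_n$ with the following property.
For all $\bxi$, all $g\in\mathcal G$, and independent sampling from any $\epsilon$-contamination of $P_{\bxi,g}$, the probability that $d_g(\bzeta_n,\bxi)>b$ tends to zero.
The estimators may depend on $\epsilon$ and $\mathcal G$.
Let $\mathcal G_{\rm drop}\subset\mathcal G_{\rm seq}\subset\mathcal G_{\rm MAR}$ be the classes of dropout, sequential and MAR mechanisms, and let $\asymp$ denote equality up to universal constant factors.

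\begin{corollary}
\label{cor:minimax}
There is a universal $\epsilon_0>0$, such that for $0<\epsilon\leq\epsilon_0$ in the location-scatter model,
\begin{itemize}
\item[(i)] $\sup_{g\in\mathcal G_{\rm MAR}}\mathcal B_k(\epsilon,\{g\})\asymp\epsilon$, for all $k\geq1$;
\item[(ii)] $\mathcal B_k(\epsilon,\mathcal G_{\rm drop})\asymp\mathcal B_k(\epsilon,\mathcal G_{\rm seq})\asymp\epsilon\min\{k,\log(1/\epsilon)\}$, for all $k\geq1$;
\item[(iii)] $\mathcal B_k(\epsilon,\mathcal G_{\rm MAR})\asymp\sqrt\epsilon$, for all $k\geq3$.
\end{itemize}
The estimator of Section~\ref{sec:def} attains the order in (iii), and its sequential version the order in (ii), without knowledge of $\epsilon$.
\end{corollary}

\section{Asymptotic normality}
\label{sec:normal}
At uncontaminated data, the robustness obtained above has no asymptotic cost.

\begin{theorem}
\label{th:eff}
Suppose that (P) holds with $\bxi^*=(\bbeta^*,\bV^*)$, that no observations are replaced, and that $\E\|\bX\|^2<\infty$.
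Suppose that $\widetilde{\bxi}_n=(\widetilde{\bbeta}_n,\widetilde{\bV}_n)\in\Xi$ satisfies $\widetilde{\bbeta}_n-\bbeta^*=O_P(n^{-1/2})$ and $\widetilde{\bV}_n-\bV^*=O_P(n^{-1/2})$.
Then $P(\bxi_n=\widetilde{\bxi}_n)\to1$.
\end{theorem}
Consequently, under every MAR mechanism for which the maximum likelihood estimator of $(\bbeta,\bV)$ is asymptotically normal and efficient, so is $\bxi_n$, with the same limiting variance.
This includes the scale of $\bV$.
For the MM-estimators in~\cite{lopuhaa}, the efficiency can be tuned close to one for the regression and shape parameters, whereas that of the scale is fixed by the first loss function.
The theorem equally applies to a $\sqrt n$-consistent restricted maximum likelihood estimator, and to variance components on the boundary.
Its conclusion persists under contiguous alternatives.

\begin{thebibliography}{99}
\bibitem{arbas} J.~Arbas, H.~Ashtiani, and C.~Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. In \emph{Proc.\ 40th International Conference on Machine Learning}, 2023.
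\bibitem{bb} Y.~Baraud and L.~Birg\'e. Rho-estimators revisited: general theory and applications. \emph{Ann.\ Statist.}, 46, 2018.
\bibitem{bbs} Y.~Baraud, L.~Birg\'e, and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent.\ Math.}, 207, 2017.
\bibitem{bbl} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab.\ Stat.}, 9, 2005.
\bibitem{burkholder} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann.\ Probab.}, 1, 1973.
\bibitem{cgr} M.~Chen, C.~Gao, and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann.\ Statist.}, 46, 2018.
\bibitem{cheng} T.-C. Cheng and M.-P. Victoria-Feser. High-breakdown estimation of multivariate mean and covariance with missing observations. \emph{British J.\ Math.\ Statist.\ Psych.}, 55, 2002.
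\bibitem{copt} S.~Copt and M.-P. Victoria-Feser. High-breakdown inference for mixed linear models. \emph{J.\ Amer.\ Statist.\ Assoc.}, 101, 2006.
\bibitem{danilov} M.~Danilov, V.~J. Yohai, and R.~H. Zamar. Robust estimation of multivariate location and scatter in the presence of missing data. \emph{J.\ Amer.\ Statist.\ Assoc.}, 107, 2012.
\bibitem{donohohuber} D.~L. Donoho and P.~J. Huber. The notion of breakdown point. In \emph{A Festschrift for Erich L.\ Lehmann}. Wadsworth, 1983.
\bibitem{donoholiu} D.~L. Donoho and R.~C. Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Ann.\ Statist.}, 16, 1988.
\bibitem{ghosh} A.~Ghosh, C.~Agostinelli, and A.~Basu. A composite divergence approach to robust multivariate estimation under cellwise and casewise contamination. arXiv:2608.18914, 2026.
\bibitem{huber} P.~J. Huber. A robust version of the probability ratio test. \emph{Ann.\ Math.\ Statist.}, 36, 1965.
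\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{kls} Yu.~M. Kabanov, R.~Sh. Liptser, and A.~N. Shiryaev. On the variation distance for probability measures defined on a filtered space. \emph{Probab.\ Theory Related Fields}, 71, 1986.
\bibitem{lairdware} N.~M. Laird and J.~H. Ware. Random-effects models for longitudinal data. \emph{Biometrics}, 38, 1982.
\bibitem{laskowski} M.~C. Laskowski. Vapnik--Chervonenkis classes of definable sets. \emph{J.\ London Math.\ Soc.}, 45, 1992.
\bibitem{little} R.~J.~A. Little. Robust estimation of the mean and covariance matrix from data with missing values. \emph{Appl.\ Statist.}, 37, 1988.
\bibitem{littlesmith} R.~J.~A. Little and P.~J. Smith. Editing and imputation for quantitative survey data. \emph{J.\ Amer.\ Statist.\ Assoc.}, 82, 1987.
\bibitem{lopuhaa} H.~P. Lopuha\"a. Multivariate MM-estimators with auxiliary scale for linear models with structured covariance matrices. arXiv:2511.05134, 2025.
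\bibitem{lgr} H.~P. Lopuha\"a, V.~Gares, and A.~Ruiz-Gazen. S-estimation in linear models with structured covariance matrices. \emph{Ann.\ Statist.}, 51, 2023.
\bibitem{ma} T.~Ma, K.~A. Verchand, T.~B. Berrett, T.~Wang, and R.~J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.
\bibitem{maronnayohai} R.~A. Maronna and V.~J. Yohai. High finite-sample efficiency and robustness based on distance-constrained maximum likelihood. \emph{Comput.\ Statist.\ Data Anal.}, 83, 2015.
\bibitem{mili} L.~Mili and C.~W. Coakley. Robust estimation in structured linear regression. \emph{Ann.\ Statist.}, 24, 1996.
\bibitem{robinsgill} J.~M. Robins and R.~D. Gill. Non-response models for the analysis of non-monotone ignorable missing data. \emph{Stat.\ Med.}, 16, 1997.
\bibitem{rohatgi} D.~Rohatgi, A.~Block, A.~Huang, A.~Krishnamurthy, and D.~J. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: autoregressive and imitation learning under misspecification. arXiv:2502.12465, 2025.
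\bibitem{rubin} D.~B. Rubin. Inference and missing data. \emph{Biometrika}, 63, 1976.
\bibitem{sued} M.~Sued and V.~J. Yohai. Robust location estimation with missing data. \emph{Canad.\ J.\ Statist.}, 41, 2013.
\bibitem{verchand} K.~A. Verchand, A.~Pensia, S.~Haque, and R.~Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.
\bibitem{wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J.\ Amer.\ Math.\ Soc.}, 9, 1996.
\bibitem{yatracos} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann.\ Statist.}, 13, 1985.
\bibitem{yohai} V.~J. Yohai. High breakdown-point and high efficiency robust estimates for regression. \emph{Ann.\ Statist.}, 15, 1987.
\bibitem{zou} Y.~Zou, H.~Hu, G.~Kremling, and J.~N\"af. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.
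\end{thebibliography}

\newpage
\section{Supplemental Material}

\subsection{Proofs for Section~\ref{sec:def}}

\begin{lemma}
\label{lem:normal}
There is a universal constant $K\geq2$ with the following property.
In any dimension, let $Q$ be the log-likelihood ratio of $N(\mathbf 0,\bI)$ and $N(\bu,\bS)$, where $0<\delta=\|\bu\|+\|\bS-\bI\|_F\leq1/2$.
Then, under each of the two distributions,
\[
|\E Q|\leq K\delta^2,\qquad \mathrm{Var}(Q)\leq K\delta^2,\qquad \E\exp\big(|Q|/(K\delta)\big)\leq2.
\]
\end{lemma}
\begin{proof}
Under the first distribution,
\[
2|\E Q|=\mathrm{tr}(\bS^{-1}-\bI)+\log\det\bS+\bu^T\bS^{-1}\bu,\qquad
\mathrm{Var}(Q)=\tfrac12\|\bS^{-1}-\bI\|_F^2+\|\bS^{-1}\bu\|^2,
\]
and under the second,
\[
2|\E Q|=\mathrm{tr}(\bS-\bI)-\log\det\bS+\|\bu\|^2,\qquad
\mathrm{Var}(Q)=\tfrac12\|\bS-\bI\|_F^2+\bu^T\bS\bu.
\]
The eigenvalues of $\bS$ lie in $[1/2,3/2]$, so all four quantities are at most $C\delta^2$.
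A polynomial of degree two in a normal vector satisfies $\|Q\|_p\leq(p-1)\|Q\|_2$, for $p\geq2$, see~\cite[Theorem~5.10]{janson}.
Hence $\|Q\|_p\leq Cp\delta$ for all $p\geq1$, and the last bound follows by expanding the exponential.
\end{proof}

\paragraph*{Proof of Proposition~\ref{prop:tests}}
\begin{proof}
\emph{Part (i).}
Let $h=af_{\bzeta}+(1-a)f_{\bxi}$.
Then $\Psi_1h=a(1-a)(f_{\bzeta}-f_{\bxi})$, which integrates to zero with respect to $\nu_g$, by~\eqref{eq:factor}.
Furthermore, $f_{\bxi}=h\,(1-\Psi_1/(1-a))$ and $f_{\bxi}\leq h/(1-a)$.
It follows that
\[
\E_{\bxi}\Psi_1=-\frac1{1-a}\int\Psi_1^2h\,\dd\nu_g\leq-\E_{\bxi}\Psi_1^2.
\]
For $a=1/2$, interchanging $\bxi$ and $\bzeta$ changes the sign of $\Psi_1$, so that $\E_{\bzeta}\Psi_1=2\int\Psi_1^2h\,\dd\nu_g\geq\E_{\bzeta}\Psi_1^2$.
Since $d_g(\bxi,\bzeta)=2\int|\Psi_1|h\,\dd\nu_g$, the Cauchy--Schwarz inequality gives the last claim.

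\emph{Part (ii).}
First condition on $\bX$, and write $b=b(\bX)$.
If $b=0$ the two conditional distributions coincide and $\Psi_2=-2\eta$, so assume $b>0$.
Let $\bar\E$ denote expectation under the equal mixture of the two conditional distributions, and let
\[
T=\frac{f_{\bzeta}-f_{\bxi}}{f_{\bzeta}+f_{\bxi}},\qquad T_b=b\,\psi(T/b),\qquad \Delta_{\bX}=\bar\E T^2.
\]
The two distributions have densities $1-T$ and $1+T$ with respect to the mixture, and $\bar\E T=0$.
We claim that
\begin{equation}
\label{eq:clip}
\bar\E|T-T_b|=\bar\E(|T|-b)_+\leq\eta b.
\end{equation}
This is trivial for $b=1$.
If $b<1$, then $\delta_{\bX}<1/2$ and $b=v\log(1/\eta)$, with $v=K\delta_{\bX}$.
Let $T^{(r)}(\by_r)$ be the value of $T$ on pattern $r$.
Under the mixture of the two normal distributions of $\by$, it is the conditional expectation of $T^{([k])}(\by)$ given $\by_r$.
Because $g_r$ only depends on $\by_r$, Jensen's inequality yields
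\[
\bar\E(|T|-b)_+=\sum_r\bar\E\big[g_r\,(|T^{(r)}|-b)_+\big]
\leq\sum_r\bar\E\big[g_r\,(|T^{([k])}|-b)_+\big]=\bar\E(|T^{([k])}|-b)_+.
\]
Now $|T^{([k])}|=|\tanh(Q/2)|\leq|Q|$, where $Q$ is the complete data log-likelihood ratio.
With $x_+\leq v\,e^{x/v-1}$ and Lemma~\ref{lem:normal}, the right hand side is at most $v\,e^{-b/v}=v\eta\leq b\eta$.
This proves~\eqref{eq:clip}.

Since $TT_b\geq0$ and $|T|\leq1$, it follows from~\eqref{eq:clip} that
\[
\E_{\bxi}[T_b\mid\bX]=\bar\E T_b-\bar\E TT_b\leq\eta b,\qquad
\E_{\bzeta}[T_b\mid\bX]=\bar\E T_b+\bar\E TT_b\geq\Delta_{\bX}-2\eta b.
\]
Divide by $2b$ and integrate over $\bX$.
This gives $\E_{\bxi}\Psi_2\leq-3\eta/2$ and $\E[\Delta_{\bX}/b(\bX)]\leq2(\E_{\bzeta}\Psi_2+3\eta)$.
Finally,
\[
d_g(\bxi,\bzeta)^2=\big(\E\,\bar\E|T|\big)^2\leq\big(\E\sqrt{\Delta_{\bX}}\big)^2\leq\E\left[\frac{\Delta_{\bX}}{b(\bX)}\right]\E\,b(\bX),
\]
and $\E\,b(\bX)\leq K\log(1/\eta)\,\delta(\bxi,\bzeta)$.

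\emph{Part (iii).}
Let $\mathcal F_{j-1}$ be generated by $\bX$, $(I_i,I_iy_i)_{i<j}$ and $I_j$, and let $\mathcal F_k$ be generated by $\bo$.
Under (M2), the density $g_rf_{\bxi}$ is a product of successive transition densities for $I_1,I_1y_1,I_2,I_2y_2,\ldots$
Hence, given $\mathcal F_{j-1}$ and on $\{I_j=1\}$, the distribution of $y_j$ under $P_{\bxi,g}$ is $N(m_j(\bxi),\sigma_j^2(\bxi))$, and likewise for $\bzeta$.
The variables $\alpha_j$, $S_j$, $w_j$, $\omega_j$ and $\omega_j'$ are $\mathcal F_{j-1}$-measurable.
Clearly $\E_{\bxi}[e_j\mid\mathcal F_{j-1}]=0$.
If $a_j$ denotes the ratio in the definition of $\alpha_j$, the choice of signs gives
\[
\frac{m_j(\bxi)+\omega_j'\sigma_j(\bxi)-m_j(\bzeta)}{\sigma_j(\bzeta)}=\omega_j'+\omega_ja_j.
\]
As $\Phi'>1/20$ on $[-2,2]$, we find
\begin{equation}
\label{eq:drift}
\E_{\bzeta}[e_j\mid\mathcal F_{j-1}]=I_j\,\omega_j\big(\Phi(\omega_j'+\omega_ja_j)-\Phi(\omega_j')\big)\geq\alpha_j/20.
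\end{equation}
Let $\ell=\log(1/\eta)$, and let $N$ be the first $j$ with $S_j>1$, or $N=k$ if there is none.
Then $S_N\leq2$, and
\begin{equation}
\label{eq:weights}
\sum_jw_j^2=\sum_{j\leq N}\frac{S_j-S_{j-1}}{S_j}\leq\log\frac{2}{\eta^2}\leq3\ell,\qquad
\sum_jw_j\alpha_j=\sum_{j\leq N}\frac{S_j-S_{j-1}}{\sqrt{S_j}}\geq\sqrt{S_N}-\eta.
\end{equation}
Put $M=\sum_jw_je_j$ and $M_\Lambda=\Lambda\psi(M/\Lambda)$.
If $\Lambda=k$, then $M_\Lambda=M$, because $|w_je_j|\leq1$.
Otherwise $\Lambda=2\ell$.

Under $\bxi$, the sum $M$ is a martingale whose $j$-th increment lies in a predictable interval of length $w_j$.
Hoeffding's lemma and~\eqref{eq:weights} give $\E_{\bxi}e^{-M}\leq e^{3\ell/8}$.
If $\Lambda=2\ell$, this implies
\[
\E_{\bxi}M_\Lambda\leq\E_{\bxi}(-M-\Lambda)_+\leq e^{-2\ell+3\ell/8}\leq\eta.
\]
In both cases $\E_{\bxi}M_\Lambda\leq\eta$, and since $\Lambda\geq1$, we obtain $\E_{\bxi}\Psi_3\leq-3\eta/2$.

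Under $\bzeta$, let $M'=\sum_jw_j(e_j-\E_{\bzeta}[e_j\mid\mathcal F_{j-1}])$ and $D=(\sqrt{S_N}-\eta)/20\in[0,1]$.
Then $M\geq M'+D$, by~\eqref{eq:drift} and~\eqref{eq:weights}, and $\E_{\bzeta}e^{M'}\leq e^{3\ell/8}$.
Monotonicity of $\psi$ and $x_+\leq e^{x-1}$ give
\[
M_\Lambda\geq M'+D-(M'+D-\Lambda)_+\geq M'+D-e^{M'-\Lambda}.
\]
Using this for $\Lambda=2\ell$, and $M_\Lambda=M$ for $\Lambda=k$, we get $\E_{\bzeta}M_\Lambda\geq\E_{\bzeta}D-\eta$.
Therefore
\begin{equation}
\label{eq:power}
\E_{\bzeta}\sqrt{S_N}\leq40\Lambda\,(\E_{\bzeta}\Psi_3+3\eta).
\end{equation}

It remains to show that $d_g(\bxi,\bzeta)\leq C\,\E_{\bzeta}\sqrt{S_N}$.
Write $\log(f_{\bzeta}/f_{\bxi})=\sum_jQ_j$, where $Q_j$ is the log-likelihood ratio of the two conditional distributions of $y_j$ if $I_j=1$, and $Q_j=0$ otherwise.
Let $U$ be the largest $j\in\{0,\ldots,k\}$ with $\sum_{i\leq j}\alpha_i^2\leq1/25$.
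Then $\{j\leq U\}\in\mathcal F_{j-1}$, $S_U<1$ and $U\leq N$.
On $\{U<k\}$ we have $\sqrt{S_N}>1/5$.
Hence
\[
d_g(\bxi,\bzeta)=\E_{\bzeta}\left(1-\frac{f_{\bxi}}{f_{\bzeta}}\right)_+
\leq5\,\E_{\bzeta}\sqrt{S_N}+\E_{\bzeta}\Big|\sum_{j\leq U}Q_j\Big|.
\]
For $j\leq U$ we have $\alpha_j\leq1/5$, so Lemma~\ref{lem:normal} applies in dimension one with $\delta\leq5\alpha_j/2$.
The conditional mean and variance of $Q_j$ are thus bounded by $C\alpha_j^2$.
The conditional means add up to at most $CS_U\leq C\sqrt{S_U}$.
For the remaining martingale we use that any square integrable martingale $Z$ with $Z_0=0$ and predictable quadratic variation $\langle Z\rangle$ satisfies $\E|Z_k|\leq C\,\E\langle Z\rangle_k^{1/2}$, see~\cite{burkholder}.
Its contribution is therefore at most $C\,\E_{\bzeta}\sqrt{S_U}$ as well.
As $S_U\leq S_N$, this and~\eqref{eq:power} prove part~(iii).
\end{proof}

\subsection{Proofs for Section~\ref{sec:bias}}
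From now on $\Pn$ is the empirical measure of the uncontaminated sample.

\begin{lemma}
\label{lem:dev}
There is an $n_0$, only depending on $k$ and $q$, such that for $n\geq n_0$ we have $\eta_n\leq1/8$, and for every distribution $P$ there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which all functions $\Psi$ of the form~\eqref{def:Psi1}--\eqref{def:Psi3} satisfy
\[
|\Pn\Psi-P\Psi|\leq\min\left\{\eta_n,\ \tfrac12P\Psi^2+\tfrac12\gamma_n\right\}.
\]
\end{lemma}
\begin{proof}
Let $\bxi$ and $\bzeta$ range over all of $\R^q\times\PDS(k)$.
On each of the finitely many patterns, $\Psi$ is obtained from $(\by_R,\bX,\bxi,\bzeta,a,\eta)$ and real constants by a fixed finite sequence of arithmetic operations, square roots, exponentials, logarithms and comparisons.
Note that $\Phi$ only enters through the constants $\Phi(\pm1)$.
The sets $\{\pm\Psi>x\}$, $x\in\R$, therefore form a definable family in the real exponential field.
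This structure is o-minimal~\cite{wilkie}, and a definable family in an o-minimal structure has finite Vapnik--Chervonenkis dimension~\cite{laskowski}.
The dimension only depends on $k$ and $q$.

By the relative deviation inequalities of Vapnik and Chervonenkis, see~\cite[Theorem~5.1]{bbl}, there is a $\rho_n=C(k,q)(\log n)/n$ such that, with probability at least $1-n^{-2}$, all these sets $A$ satisfy
\[
|\Pn(A)-P(A)|\leq\sqrt{\rho_nP(A)}+\rho_n.
\]
With $p_\pm(x)=P(\pm\Psi>x)$, integration over the level sets gives
\[
|\Pn\Psi-P\Psi|\leq2\rho_n+\sum_\pm\int_0^1\sqrt{\rho_np_\pm(x)}\,\dd x.
\]
This is at most $2\rho_n+2\sqrt{\rho_n}\leq\eta_n$, for large $n$.
Next, use $\sqrt{\rho_np}\leq xp+\rho_n/(4x)$ for $x\geq\rho_n$, and $\sum_\pm\int_0^1xp_\pm(x)\,\dd x=P\Psi^2/2$.
This bounds the right hand side by $P\Psi^2/2+4\rho_n+\rho_n\log(1/\rho_n)$, and the last two terms are $o(\gamma_n)$.
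\end{proof}

\paragraph*{Proof of Theorem~\ref{th:upper}}
\begin{proof}
We work on $\Omega_n$.
Proposition~\ref{prop:tests} and Lemma~\ref{lem:dev} show that the members of $\mathcal T_n(\bxi^*)$ satisfy
\[
\Pn\Psi_1\leq P\Psi_1+\tfrac12P\Psi_1^2+\tfrac12\gamma_n\leq\tfrac12\gamma_n,\qquad
\Pn\Psi_j\leq-\tfrac32\eta+\eta_n<0,\quad j\geq2.
\]
Replacing at most $\epsilon n$ observations changes the average of a test function by at most $\epsilon$.
For the corrupted sample, this gives $\Upsilon_n(\bxi^*)\leq\epsilon+\gamma_n/2$, so that $\Upsilon_n\leq\epsilon+3\gamma_n/2$ on $\Dn$.
Returning to the uncontaminated sample, we conclude that
\begin{equation}
\label{eq:basic}
\Pn\Psi\leq2\epsilon+\tfrac32\gamma_n,\qquad\text{for all }\bxi\in\Dn\text{ and }\Psi\in\mathcal T_n(\bxi).
\end{equation}
So far, no upper bound on $\epsilon$ has been used.

Fix $\bxi\in\Dn$ and take $\bzeta=\bxi^*$.
For $\Psi_1$ with $a=1/2$, Proposition~\ref{prop:tests}(i) and Lemma~\ref{lem:dev} give
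\[
\Pn\Psi_1\geq\tfrac12P\Psi_1-\tfrac12\gamma_n\geq\tfrac14d_g(\bxi,\bxi^*)^2-\tfrac12\gamma_n.
\]
Together with~\eqref{eq:basic} this proves part~(i).
Next take $\eta=\bar\epsilon\in[\eta_n,1/4]$.
By~\eqref{eq:basic} and Lemma~\ref{lem:dev}, $P\Psi_2\leq2\epsilon+3\gamma_n/2+\eta_n\leq3\eta$, and the same holds for $\Psi_3$ in the sequential version.
Parts~(ii) and~(iii) now follow from the corresponding parts of Proposition~\ref{prop:tests}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bdp}}

\paragraph*{Proof of Theorem~\ref{th:bdp}}
\begin{proof}
Choose $a>0$ with $2\epsilon+3a<\tau$, and let $A_{\bxi}=\{f_{\bxi}\leq a^2f_{\bxi^*}\}$.
We first show that
\begin{equation}
\label{eq:escape}
\liminf_{m\to\infty}P(A_{\bxi_m})\geq\tau,\qquad\text{whenever }|\bxi_m|\to\infty.
\end{equation}
After passing to a subsequence, we are in one of three cases:
\begin{itemize}
\item[(a)] $\|\bbeta_m\|\to\infty$ and $\bbeta_m/\|\bbeta_m\|\to\bb$. Put $E=\{\bX_R\bb\neq\mathbf 0\}$.
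\item[(b)] $\|\bV_m\|\to\infty$ and $\bV_m/\|\bV_m\|\to\bW\in\mathcal V_\infty$. Put $E=\{\bW_R\neq\mathbf 0\}$.
\item[(c)] $\bV_m\to\bW\in\mathcal V_0$. Put $E=\{\bW_R\text{ is singular}\}$.
\end{itemize}
In each case $P(E)\geq\tau$.
For fixed $(r,\bX)$ in $E$, the pair $(\bX_r\bbeta_m,(\bV_m)_r)$ leaves every compact subset of $\R^{|r|}\times\PDS(|r|)$.
Two normal densities with parameters $(\bm\mu_1,\bS_1)$ and $(\bm\mu_2,\bS_2)$ have Hellinger affinity
\[
\prod_i\left(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\right)^{1/2}\exp\left(-\tfrac14(\bm\mu_1-\bm\mu_2)^T(\bS_1+\bS_2)^{-1}(\bm\mu_1-\bm\mu_2)\right),
\]
where the $\lambda_i$ are the eigenvalues of $\bS_1^{-1}\bS_2$.
Hence $\int\sqrt{f_{\bxi_m}f_{\bxi^*}}\,\dd\by_r\to0$.
Outside $A_{\bxi_m}$ we have $g_rf_{\bxi^*}\leq a^{-1}\sqrt{f_{\bxi_m}f_{\bxi^*}}$.
Dominated convergence gives $P(E\setminus A_{\bxi_m})\to0$, which proves~\eqref{eq:escape}.

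It follows that there is an $M$ such that $P(A_{\bxi})\geq\tau-a$, whenever $|\bxi|>M$.
On $A_{\bxi}$, the ratio in~\eqref{def:Psi1} with $\bzeta=\bxi^*$ is at least $1/(1+a)\geq1-a$.
Therefore, on $\Omega_n$ and for $|\bxi|>M$,
\[
\Pn\Psi_1(\cdot;\bxi,\bxi^*,a)\geq P(A_{\bxi})-2a-\eta_n\geq\tau-3a-\eta_n.
\]
For large $n$ this exceeds the bound in~\eqref{eq:basic}, so that $\bxi\notin\Dn$.
By the Borel--Cantelli lemma, $\Omega_n$ holds for all large $n$, with probability one.
This proves part~(i).

For part~(ii), fix $\bb\neq\mathbf 0$ and let $N$ be the number of observations with $\bX_R\bb\neq\mathbf 0$.
Split them into two groups of size at most $\lceil N/2\rceil$.
Form one corrupted sample by adding $t\bX_R\bb$ to the responses in the first group, and another by subtracting it in the second group.
The first sample is the second one translated by $t\bb$, so the two estimates of $\bbeta$ differ by $t\bb$.
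Letting $t\to\infty$ shows that $\epsilon_n^*\leq\lceil N/2\rceil/n$, which tends to $P(\bX_R\bb\neq\mathbf 0)/2$, with probability one.
Apply this to a sequence of vectors $\bb$ that approaches the infimum $\tau_1$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:minimax}}
The first part of the next lemma is well known, see Chen \emph{et al}~\cite{cgr}.
The second part is needed because the loss depends on the mechanism.
Integrals without a measure are sums over $r$ of Lebesgue integrals over $\by_r$.

\begin{lemma}
\label{lem:two}
Let $g$ and $g'$ satisfy (M1), and write $f=f_{\bxi}$ and $f'=f_{\bxi'}$.
\begin{itemize}
\item[(i)]
If $\int(gf-g'f')_+\leq\epsilon$, then $P_{\bxi,g}$ and $P_{\bxi',g'}$ have a common $\epsilon$-contamination.
\item[(ii)]
For all $\bzeta$,
\[
d_g(\bzeta,\bxi)+d_{g'}(\bzeta,\bxi')\geq d_g(\bxi,\bxi')-\int_{\{f>f'\}}(gf-g'f')_+.
\]
\end{itemize}
\end{lemma}
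\begin{proof}
The function $(1-\epsilon)\max\{gf,g'f'\}$ has integral at most $(1-\epsilon)(1+\epsilon)\leq1$.
Any probability density above it is a common $\epsilon$-contamination.
For part~(ii), the left hand side equals
\[
\int g(f-f_{\bzeta})_++\int g'(f_{\bzeta}-f')_+\geq\int\min\{g,g'\}(f-f')_+=d_g(\bxi,\bxi')-\int(g-g')_+(f-f')_+.
\]
Where $g>g'$ and $f>f'$, we have $(g-g')(f-f')\leq(g-g')f\leq gf-g'f'$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{th:lowerMAR}}
\begin{proof}
For a pair $r=\{i,j\}$, let $H_r=-\frac12y_i^2-\frac12y_j^2-2y_iy_j$.
Let $M^2=1/(6t)$, let $B_r=\{|y_i|\leq M,\,|y_j|\leq M\}$, and define
\[
g_r'=\tfrac13(1+tH_r)\,1_{B_r},\quad|r|=2,\qquad g'_{[3]}=1-\sum_{|r|=2}g_r',
\]
and $g_r'=0$ for the other patterns.
On $B_r$ we have $t|H_r|\leq3tM^2=1/2$, so that $0\leq g_r'\leq1/2$ for every pair.
Inside the cube $[-M,M]^3$, identity~\eqref{eq:square} gives $g'_{[3]}=t(y_1+y_2+y_3)^2/3\geq0$.
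Outside the cube, at least two of the three indicators vanish, so that $g'_{[3]}\geq1/2$.
Thus $g'$ satisfies (M1).

Put $z_+=(y_i+y_j)/\sqrt2$ and $z_-=(y_i-y_j)/\sqrt2$, so that $H_r=-\frac32z_+^2+\frac12z_-^2$.
Under $N(\mathbf 0,\bV_u)$, these variables are independent with variances $1/(3(1-u))$ and $1/(1+u)$.
Hence the density of the pair and the expectation of $H_r$ are
\[
f_u=\frac{\sqrt{3(1-u^2)}}{2\pi}\exp\left(-\tfrac32z_+^2-\tfrac12z_-^2-uH_r\right),\qquad
\int H_rf_u\,\dd\by_r=-\frac u{1-u^2}.
\]
In particular, $f_s\geq e^{tH_r}f_{s+t}\geq(1+tH_r)f_{s+t}$ everywhere.
The mechanism $g$ only produces pairs, and the three pairs contribute equally.
Therefore
\[
\begin{split}
\int(gf_{\bxi}-g'f_{\bxi'})_+
&\leq\int\big(f_s-(1+tH_r)f_{s+t}\big)\,\dd\by_r+\int_{B_r^c}f_s\,\dd\by_r\\
&\leq\frac{t(s+t)}{1-(s+t)^2}+\frac6{M^4}\leq\frac83st+216t^2\leq220st\leq\epsilon.
\end{split}
\]
Here we used Markov's inequality with fourth moments, and the fact that each coordinate has variance at most one.

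Finally, compare the probabilities of $\{z_-^2\leq1/(1+s+t)\}$ under $f_{s+t}$ and $f_s$:
\[
d_g(\bxi,\bxi')\geq2\Phi(1)-2\Phi\left(\sqrt{\frac{1+s}{1+s+t}}\right)\geq\Phi'(1)\,\frac t{1+s+t}\geq\frac t7.
\]
The theorem follows from Lemma~\ref{lem:two}.
\end{proof}

\paragraph*{Proof of Theorem~\ref{th:lowerdrop}}
\begin{proof}
Let $t_j=8^j\epsilon\leq1/8$, for $j\leq m$.
Let $\bV'$ have diagonal entries $(1-t_j)^{-2}$ for $j\leq m$, and one otherwise.
In this proof $\E$ denotes expectation with respect to $\by\sim N(\mathbf 0,\bI_k)$.
With $u_j=1-(1-t_j)^2\leq2t_j\leq1/4$, the likelihood ratio of the $j$-th coordinate is $l_j=(1-t_j)\exp(u_jy_j^2/2)$.
Since $(\E l_j^2)^2=1+u_j^2/(1-2u_j)\leq1+2u_j^2$, it satisfies
\begin{equation}
\label{eq:lj}
l_j\geq1-t_j,\qquad\E l_j=1,\qquad\mathrm{Var}(l_j)\leq4t_j^2.
\end{equation}
Write $L_j=l_1\cdots l_j$ and $L_0=1$.
Starting from $\pi_0=1$ and $W_0=\epsilon$, define for $j=1,\ldots,m$,
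\begin{equation}
\label{eq:rec}
\frac1{\pi_j}=\frac2{\pi_{j-1}}+\frac{4t_j}{W_{j-1}},\qquad
W_j=W_{j-1}+(\pi_j+W_{j-1})(l_j-1).
\end{equation}
If $W_{j-1}>0$, then $\pi_j+W_{j-1}\leq W_{j-1}/(2t_j)$, and~\eqref{eq:lj} gives
\begin{equation}
\label{eq:W}
W_j\geq\tfrac12W_{j-1}>0,\qquad\E[W_j^2\mid y_1,\ldots,y_{j-1}]\leq2W_{j-1}^2.
\end{equation}
So the recursion is well defined, and $W_j$ is a positive martingale with mean $\epsilon$.
The variable $\pi_j$ is a function of $y_1,\ldots,y_{j-1}$, and $\pi_j\leq\pi_{j-1}/2$.
Together with $\pi_j=0$ for $j>m$, this defines a dropout mechanism $g$.

Define $\pi_0'=1$, $\pi_j'=(\pi_j+W_{j-1})/L_{j-1}$ for $1\leq j\leq m$, and $\pi_j'=0$ for $j>m$.
By~\eqref{eq:rec}, $\pi_j'L_j=\pi_j+W_j$, for $1\leq j\leq m$.
It follows that
\[
(\pi_j'-\pi_{j+1}')L_j-(\pi_j-\pi_{j+1})=
\begin{cases}
-\epsilon,&j=0,\\
0,&1\leq j<m,\\
W_m,&j=m.
\end{cases}
\]
As $\pi_1\leq1/2$, the sequence $\pi_j'$ is non-increasing and defines a dropout mechanism $g'$.
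The display also shows that $gf_{\bxi}$ exceeds $g'f_{\bxi'}$ only on the empty pattern, where the excess is $\epsilon$ and $f_{\bxi}=f_{\bxi'}$.
By Lemma~\ref{lem:two}, it suffices to prove that $d_g(\bxi,\bxi')\geq m\epsilon/70$.

Let $v_j=\E[W_{j-1}^2/\pi_j]$.
Then $v_1=2\epsilon^2+4t_1\epsilon\leq8t_1\epsilon$, and~\eqref{eq:rec} and~\eqref{eq:W} give $v_{j+1}\leq4v_j+4t_{j+1}\epsilon$.
Since $t_{j+1}=8t_j$, induction yields $v_j\leq8t_j\epsilon$.
By the Cauchy--Schwarz inequality,
\[
\E\pi_j\geq\frac{(\E W_{j-1})^2}{v_j}\geq\frac\epsilon{8t_j}.
\]
For every constant $x>0$ we have $|1-x|\leq\E|1-xl_j|$, and therefore
\[
\E|1-xl_j|\geq\tfrac12\E|1-l_j|\geq2\Phi(1)-2\Phi(1-t_j)\geq0.48\,t_j.
\]
Apply this conditionally, with $x=L_{j-1}$, and use $\pi_j-\pi_{j+1}\geq\pi_j/2$.
We obtain
\[
d_g(\bxi,\bxi')=\frac12\sum_{j=1}^m\E\big[(\pi_j-\pi_{j+1})|1-L_j|\big]
\geq\frac{0.48}4\sum_{j=1}^mt_j\,\E\pi_j\geq\frac{m\epsilon}{70}.
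\qedhere
\]
\end{proof}

\paragraph*{Proof of Corollary~\ref{cor:minimax}}
\begin{proof}
A sample from an $\epsilon$-contamination of $P$ can be obtained from a sample from $P$ by replacing a binomial number of observations.
This number is at most $2\epsilon n$, with probability tending to one.
The upper bounds in~(ii) and~(iii) thus follow from Theorem~\ref{th:upper}.
For known $g$, use the estimator of Yatracos~\cite{yatracos}.
It minimizes, up to $1/n$, the largest difference between the empirical measure and $P_{\bzeta,g}$ over the sets $\{f_{\bzeta_1}>f_{\bzeta_2}\}$.
Its error in $d_g$ is at most $1/n$ plus twice this difference at the true parameter.
These sets form a Vapnik--Chervonenkis class, so the error is at most $2\epsilon+o_P(1)$.

For the lower bounds, suppose that $P_{\bxi,g}$ and $P_{\bxi',g'}$ have a common $\epsilon$-contamination, with $g,g'\in\mathcal G$, and that $d_g(\bzeta,\bxi)+d_{g'}(\bzeta,\bxi')\geq2b$ for all $\bzeta$.
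Sampling from the common contamination shows that $\mathcal B_k(\epsilon,\mathcal G)\geq b$.
For~(i), take complete data and two normal distributions at total variation distance $\epsilon$.
For~(ii), use Theorem~\ref{th:lowerdrop}, where $m\geq c\min\{k,\log(1/\epsilon)\}$.
For~(iii), use Theorem~\ref{th:lowerMAR} with $s=t=\sqrt{\epsilon/220}$.
If $k>3$, add independent standard normal coordinates that are never observed.
\end{proof}

\subsection{Proofs for Section~\ref{sec:normal}}

\paragraph*{Proof of Theorem~\ref{th:eff}}
\begin{proof}
For $\bxi\in\Xi$, let $e=\sqrt{f_{\bxi^*}}-\sqrt{f_{\bxi}}$ and $h^2(\bxi)=\int e^2\,\dd\nu_g$.
Then $d_g(\bxi,\bxi^*)\leq h(\bxi)$.
The observation $\bo$ arises from $(\by,\bX)$ through a Markov kernel that does not depend on $\bxi$.
Hence $h^2(\bxi)$ is at most the Kullback--Leibler divergence for complete data.
Since $\E\|\bX\|^2<\infty$, this gives $h^2(\widetilde{\bxi}_n)=O_P(1/n)$.

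Let $\Psi_1\in\mathcal T_n(\bxi)$, $\varphi=\Psi_1+\Psi_1^2/2$, and $x^2=\E_{\bxi}\Psi_1^2$.
Then $|\varphi|\leq3|\Psi_1|/2\leq3/2$, and $\E_{\bxi}\varphi\leq-x^2/2$ by Proposition~\ref{prop:tests}(i).
Writing $f_{\bxi^*}=f_{\bxi}+2e\sqrt{f_{\bxi}}+e^2$, we find
\[
P\varphi\leq-\tfrac12x^2+3xh(\bxi)+\tfrac32h^2(\bxi)\leq6h^2(\bxi).
\]
On $\Omega_n$, Lemma~\ref{lem:dev} thus gives $\Pn\Psi_1\leq6h^2(\bxi)+\gamma_n/2$.
Every other member $\Psi$ of $\mathcal T_n(\bxi)$ satisfies
\[
\Pn\Psi\leq\E_{\bxi}\Psi+d_g(\bxi,\bxi^*)+\eta_n\leq h(\bxi)-\tfrac12\eta_n.
\]
So on $\Omega_n$, every $\bxi$ with $h^2(\bxi)\leq\gamma_n/12$ has $\Upsilon_n(\bxi)\leq\gamma_n$.
Because $\Upsilon_n\geq0$, such a $\bxi$ belongs to $\Dn$.
As $n\gamma_n\to\infty$, the estimator $\widetilde{\bxi}_n$ meets this condition with probability tending to one.
\end{proof}

\end{document}
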